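# Boosting Beats Covering on Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatano and Warmuth showed that InfoBoost keeps up with greedy covering on disjunctions. We ask the reverse question: can covering keep up with boosting on all example sets for which covering works? These are the sets consistent with a decision list, and under a standard complexity assumption the answer is no.

We first determine the speed of boosting on every decision list. For $m$ examples labeled by a list of weight $K$, InfoBoost needs $\Theta(K\log m)$ iterations in the worst case and AdaBoost needs $\Theta(K^2\log m)$. Thus InfoBoost fits any list of length $k$ with $O(\varphi^k\log m)$ literals, where $\varphi$ is the golden ratio. We then show that every polynomial time covering algorithm needs $(\log m)^{\Omega(k)}$ literals, unless Clique is fixed parameter tractable with randomization. The same construction shows that no polynomial time algorithm that outputs a linear combination of literals can avoid the exponential dependence on $k$.

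## 1 Introduction

Covering and boosting both build a consistent hypothesis one weak hypothesis at a time. A covering algorithm picks a *one-sided* literal, meaning that the remaining examples on which it is true all have the same label. It removes these examples and repeats. The result is a decision list, and the process succeeds exactly when some decision list is consistent with the examples [Riv87]. A boosting algorithm may also pick literals that err on both sides, and it reweights the examples.

Hatano and Warmuth [HW03] compared the two methods on $k$-literal disjunctions. Greedy covering takes $O(k\log m)$ iterations there, while AdaBoost [FS97] can take $\Omega(k^2\log m)$. They showed that InfoBoost [Asl00] closes the gap, because it imitates covering when it is given a one-sided hypothesis. Hatano and Watanabe [HWa04] extended the bound to $O(rk\log m)$ for $r$-of-$k$ functions.

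Disjunctions are a small part of the domain of covering, and we carry out the comparison on all of it. In a general list only the first few literals need be one-sided, and they may cover almost nothing. Dhagat and Hellerstein [DH94] deal with this by nesting greedy covers. For a list of length $k$ with $d$ alternations they find a consistent list of length $(k\log m)^{O(d)}$. Margin based algorithms avoid the power of the logarithm, but their bounds involve the square of the weight of the list (see [NE02, KS06] for Winnow). Better bounds for boosting are known when the distribution is restricted [LS06].

We show that InfoBoost pays neither price. Its number of iterations is linear in the weight $K$ and linear in $\log m$. We also show that covering cannot be repaired by a cleverer choice of the one-sided literals. Here we call *any* algorithm that outputs a decision list a covering algorithm.

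| | disjunction | list of weight $K$ | worst list of length $k$ |
|---|---|---|---|
| AdaBoost | $\Theta(k^2\log m)$ | $\Theta(K^2\log m)$ | $\Theta(\varphi^{2k}\log m)$ |
| InfoBoost | $\Theta(k\log m)$ | $\Theta(K\log m)$ | $\Theta(\varphi^{k}\log m)$ |
| efficient covering | $O(k\log m)$ | | $(\log m)^{\Theta(k)}$ |

**Figure 1:** Worst case number of literals for fixed $k$ and large $m$. The lower bound for covering is conditional, and its constant depends on the algorithm.

Shortest decision lists were already known to be hard to approximate [HJLT96]. However, the hard lists in that work are long, so that $\varphi^k$ is useless and no separation from boosting follows. Our lower bound holds for lists of constant length.

We first recall the algorithms and define the weight. We then give the lower bounds for AdaBoost and InfoBoost, followed by the matching upper bounds. Finally we prove the lower bounds for all efficient algorithms.

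## 2 Edges, gains and the weight of a list

We are given $m$ examples with instances in $\{0,1\}^N$ and labels $\pm1$. The pool of weak hypotheses consists of the literals, viewed as $\pm1$ valued, and the constant $\mathbf 1$. A real function $H$ is *consistent* if $yH(x)>0$ for all examples $(x,y)$.

For a distribution $D$ on the examples, a hypothesis $h$ and $c=\pm1$, let $p_c$ and $q_c$ be the weights of the positive and of the negative examples with $h(x)=c$. The *edge* and the *gain* of $h$ are

$$\gamma(h)=(p_+-q_+)-(p_--q_-),\qquad g(h)=\sum_{c=\pm1}\big(\sqrt{p_c}-\sqrt{q_c}\big)^2 .$$

Since $(\sqrt p-\sqrt q)^2\le|p-q|$, we have

$$g(h)\le|p_+-q_+|+|p_--q_-|=\max\{|\gamma(h)|,|\gamma(\mathbf 1)|\}.\tag{1}$$

Both algorithms start with $H=0$ and the uniform distribution. An iteration chooses $h$, adds a function $\Delta$ to $H$, and multiplies the weight of $(x,y)$ by $e^{-y\Delta(x)}/Z$:

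$$\textbf{AdaBoost: }\ \Delta(x)=\frac{h(x)}2\ln\frac{1+\gamma(h)}{1-\gamma(h)},\qquad Z=\sqrt{1-\gamma(h)^2},$$

$$\textbf{InfoBoost: }\ \Delta(x)=\frac12\ln\frac{p_{h(x)}}{q_{h(x)}},\qquad Z=2\sum_c\sqrt{p_cq_c}=1-g(h).$$

We always use the greedy choice, which minimizes $Z$ and costs $O(mN)$ arithmetic operations. *AdaBoost with Bias* follows each iteration by an AdaBoost step on $\mathbf 1$.

As in [HW03], the earliest infinite term of $H(x)$ decides the label of $x$, and we set $\Delta=0$ where $p_c=q_c=0$. An example that meets an infinite term is then classified correctly for good and gets weight zero. Any other example has weight $e^{-yH(x)}/(m\prod_tZ_t)\le1$. So $H$ is consistent once $\prod_tZ_t<1/m$ [SS99, Asl00].

A *decision list* of length $k$ is a sequence of $k$ items "literal $\to$ label" followed by a default label. An instance is *decided* by the first item whose literal is true. We may assume that the target list has distinct variables and that its default differs from its last label. Split its items into maximal *blocks* of equal label, of sizes $k_1,\dots,k_d$, and let

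$$K_{-1}=0,\qquad K_0=1,\qquad K_j=k_jK_{j-1}+K_{j-2}.$$

We call $K=K_d$ the *weight* of the list. Proposition 1 and Theorem 3 will show that $1/K$ is, up to a constant factor, the best edge that can be guaranteed.

A disjunction has $K=k$. A list with alternating labels has $K=F_{k+1}=\Theta(\varphi^k)$, a Fibonacci number. In general $K\le\varphi^k$, by induction from $t+1/\varphi\le\varphi^t$ for integers $t\ge1$. Also $K\le\prod_j(k_j+1)\le(k/d+1)^d$.

## 3 Lower bounds of AdaBoost and InfoBoost for decision lists

Fix a list. We first build a set $B$ of examples on which all of its variables look useless. For each literal $\ell$ of block $j$, take $K_{j-1}$ copies of the instance in which the true literals of the list are exactly $\ell$ and those of blocks $j+1,j+3,\dots$. This instance is decided by $\ell$.

Let $e_j=1$ for even $j$ and $e_j=0$ for odd $j$. The recurrence telescopes to

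$$\sum_{i\le j,\ i\equiv j\ (2)}k_iK_{i-1}=K_j-e_j.\tag{2}$$

So the label of block $d$ occurs $K':=K-e_d$ times, and the other label occurs $K_{d-1}-e_{d-1}\le K'$ times. Add copies of the instance with all literals false until both labels occur $K'$ times.

**Proposition 1.** *Under the uniform distribution on $B$, the constant has edge $0$, and every variable of the list has gain and absolute edge at most $1/K'$.*

*Proof.* A literal of block $j$ is true on $K_{j-1}$ examples of its own label. By (2) it is true on $K_{j-1}-e_{j-1}$ examples of the other label. The labels are balanced, so its absolute edge is $2|p_+-q_+|\le1/K'$. Now use (1). $\square$

We take $n$ copies $(b,1),\dots,(b,n)$ of each $b\in B$, so that $m=2K'n$. We then add irrelevant variables, called *decoys*, whose value on $(b,i)$ depends only on $i$ and the label. The decoys in part (b) below are noisy copies of the label, an idea from [Fre95].

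**Theorem 2.** *There is a constant $c$ such that, for every list of weight $K\ge7$ and every $n\ge cK^{10}$:*

*(a) for some choice of decoys, InfoBoost needs $\Omega(K\log m)$ iterations;*

*(b) for some choice of decoys, AdaBoost needs $\Omega(K^2\log m)$ iterations, with or without Bias.*

*Proof.* Call a distribution *flat* if both labels have weight $\frac12$ and the weight of $(b,i)$ depends only on $i$ and the label. Its marginal on $B$ is then uniform, so Proposition 1 applies. Let $\lambda=3/K'\le\frac12$.

(a) Partition $[n]$ into groups $I_1,I_2,\dots$, where $I_t$ contains $\lceil\lambda n_t\rceil$ of the $n_t$ indices outside the earlier groups. Decoy $t$ is true exactly on the positive examples with index in $I_t$.

We claim that before iteration $t$ the distribution is flat, uniform on the negative examples, and uniform on the positive examples with the $n_t$ remaining indices. This holds for $t=1$. If it holds for $t$, then the earlier decoys have gain $0$ and decoy $t'\ge t$ has gain $1-\sqrt{1-|I_{t'}|/n_t}$. This is largest for $t'=t$, where it is at least $\lambda/2>1/K'$. Groups of equal size are interchangeable, so we may assume that InfoBoost picks decoy $t$. The update removes the covered examples and rebalances the labels, which proves the claim.

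While a positive example remains, $H$ gives it the same value as the negative examples. From $n_{t+1}\ge(1-\lambda)n_t-1$ we get

$$n_{t+1}+1/\lambda\ge(1-\lambda)^t(n+1/\lambda)\ge e^{-2\lambda t}n.$$

So consistency requires $t\ge\ln(\lambda n)/(2\lambda)=\Omega(K\log m)$.

(b) Let $\xi_{ij}$, for $i,j\in[n]$, be independent signs of mean $\lambda$. Decoy $j$ predicts $y\xi_{ij}$ on an example with index $i$ and label $y$. By Hoeffding's inequality, every row $\xi_i$ has mean above $\lambda/2$, except with probability $ne^{-n\lambda^2/8}$. Then under any distribution some decoy has edge above $\lambda/2>1/K'$.

An update on a decoy multiplies the weights by factors that depend only on $i$. Hence the weights depend only on $i$ throughout, only decoys are chosen, and the bias steps have coefficient zero. Thus $yH(x)=w\cdot\xi_i$, where $w$ has at most one nonzero entry per iteration.

Let $s=\lfloor\ln n/(4\lambda^2)\rfloor$ and fix $w$ supported on $s$ coordinates. Let $P$ be the law of a row on these coordinates. The event $w\cdot\xi\le0$ contains one of each pair $\pm\xi$. By Cauchy–Schwarz its probability is at least

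$$\frac12\sum_\xi\min\{P(\xi),P(-\xi)\}\ge\frac14\Big(\sum_\xi\sqrt{P(\xi)P(-\xi)}\Big)^2=\frac{(1-\lambda^2)^s}4\ge\frac1{4\sqrt n}.$$

There are at most $n^s$ supports and at most $2^{s^2}$ threshold functions on each. So some such $w$ is consistent with probability at most $n^s2^{s^2}e^{-\sqrt n/4}$. Since $s\le n^{1/5}\ln n$, both failure probabilities are below $\frac12$ when $c$ is large. For a good choice of $\xi$, AdaBoost needs more than $s=\Omega(K^2\log m)$ iterations. $\square$

## 4 InfoBoost for decision lists

The argument for disjunctions rests on a one-sided literal that covers a large weight. A general list need not have one. We use instead that a literal errs only on examples decided by earlier blocks. If all gains are small, this limits the weight that each block can decide.

**Theorem 3.** *For any distribution on examples labeled by a list of weight $K$, some hypothesis in the pool has gain at least $1/(72K)$.*

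*Proof.* Let $g$ be the largest gain. Let $M_j$ be the weight of the examples decided by blocks $j,j-2,\dots$, with $M_0=M_{-1}=0$.

Consider a literal of block $j$. An example of the opposite label on which it is true is decided by one of the blocks $j-1,j-3,\dots$. These examples have weight at most $M_{j-1}$. The literal has gain at most $g$, so the examples of its own label on which it is true have weight at most $(\sqrt{M_{j-1}}+\sqrt g)^2$. Therefore

$$M_j\le M_{j-2}+k_j\big(\sqrt{M_{j-1}}+\sqrt g\big)^2.\tag{3}$$

Let $c_j=\sum_{i=0}^{j-1}K_i^{-1/2}$. We show by induction that $M_j\le c_j^2K_jg$, which is clear for $j\le0$. The bound for $j-1$ gives

$$\big(\sqrt{M_{j-1}}+\sqrt g\big)^2\le\big(c_{j-1}+K_{j-1}^{-1/2}\big)^2K_{j-1}g=c_j^2K_{j-1}g.\tag{4}$$

So (3) yields $M_j\le c_j^2(K_{j-2}+k_jK_{j-1})g=c_j^2K_jg$.

For $i\ge1$ we have $K_i\ge F_{i+1}\ge\varphi^{i-1}$. Hence $c_j\le1+1/(1-\varphi^{-1/2})<6$ for all $j$.

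The examples with the label of block $d$ have total weight $M_d$. The constant has gain at most $g$, so the other examples have weight at most $(\sqrt{M_d}+\sqrt g)^2$. Using (4) with $j=d+1$, we get $1\le(c_d^2+c_{d+1}^2)Kg\le72Kg$. $\square$

**Corollary 4.** *On $m$ examples labeled by a list of length $k$ and weight $K\le\varphi^k$, InfoBoost is consistent within $72K\ln m+1$ iterations. AdaBoost, with or without Bias, is consistent within $O(K^2\log m)$ iterations.*

*Proof.* InfoBoost has $Z\le1-1/(72K)$ in every iteration. By (1), the greedy step of AdaBoost has absolute edge at least $1/(72K)$. $\square$

## 5 Lower bounds for all efficient covering algorithms

A consistent list of constant length $k$ can be found by trying all $N^{O(k)}$ candidates. So a lower bound for constant $k$ calls for an assumption from parameterized complexity. We use the following randomized form of FPT $\ne$ W[1], in which the algorithm and the hidden constant may depend on $r$.

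**Assumption.** There is no constant $c$ such that, for every $r$, a bounded error randomized algorithm decides in time $O(n^c)$ whether a graph with $n$ vertices has an $r$-clique.

One set cover instance costs an efficient algorithm a logarithmic factor, and we want it to pay such a factor $\Omega(k)$ times. A product of instances, as in [HJLT96], also multiplies the length of the target list. This would give an exponent of only $O(\log k)$.

Our construction instead proceeds in rounds, and each round ends by asking for a clique that is checked through short hash values. A true clique passes all checks at once, so the rounds only add to the length of the target. Without a clique, each check requires a hash collision, and many collisions require many vertices. Checking a solution through hashes or code symbols goes back to [KLM19, KN21]. Related gap results for monotone circuits [Mar13] count only the inputs, whereas we must count every node used.

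The notation of this section is independent of Section 3. Fix $r\ge3$ and a graph $G=(V,E)$ with $n$ vertices, where $n$ is large in terms of $r$. By taking $r$ copies of the vertex set, we may assume that $G$ is $r$-partite with parts $V_1,\dots,V_r$. Let

$$s=\lfloor n^{1/(16r)}\rfloor,\qquad R=s^4,\qquad q=s^{16},\qquad m=n^4,\qquad L=\lceil\sqrt{\ln m}\,\rceil .$$

Note that $q^r\le n\le s^{17r}$.

**The set cover instance.** We use a construction from [GR26]. By [FKS84], there is an explicit family of at most $2n$ maps $\psi:V\to[4L^2]$ such that every set of at most $2L$ vertices is mapped injectively by one of them. For each $\psi$, and each graph $F$ on $[4L^2]$ with at most $L$ edges and no $r$-clique, form the set of edges of $G$ that $\psi$ does not map to an edge of $F$. The resulting family $\mathcal S$ has at most $2n(16L^4)^L\le2n^2$ members.

The edge set of an $r$-clique meets every member of $\mathcal S$. If $G$ has no $r$-clique, then any set of at most $L$ edges misses some member: take $\psi$ injective on their endpoints and let $F$ be their image.

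**The hash functions.** We call the elements of $[R]$ *seeds*. For each $\pi\in V\times E$, draw $52r$ independent uniform seeds and let $\Gamma(\pi)$ be the set they form. For each seed $\rho$, draw a uniformly random function $\eta_\rho:V\to[q]$.

**Proposition 5.** *With probability $1-o(1)$, the following hold for all sets $Y$ of size at most $s$:*

$$\Big|\bigcup_{\pi\in Y}\Gamma(\pi)\Big|\ge26r|Y|\qquad(Y\subseteq V\times E),\tag{5}$$

$$\sum_\rho\big(|Y|-|\eta_\rho(Y)|\big)\le2r|Y|\qquad(Y\subseteq V).\tag{6}$$

*Proof.* Let $|Y|=j\ge1$. In (5), each of the $52rj$ draws repeats an earlier one with conditional probability at most $52r/s^3$. So $26rj$ repeats occur with probability at most $2^{52rj}(52r/s^3)^{26rj}\le s^{-52rj}$. There are at most $n^{3j}\le s^{51rj}$ sets $Y$.

In (6), each of the $Rj$ hash values repeats an earlier value for the same seed with conditional probability at most $s/q$. So $2rj$ repeats occur with probability at most $(Rjs/q)^{2rj}\le s^{-20rj}$. There are at most $s^{17rj}$ sets $Y$. Summing over $j$ completes the proof. $\square$

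**The rules.** Let $1\le T\le\lceil\ln n\rceil$ be the number of rounds. We arrange *nodes* in the layers

$$\{o\},\ V^1,P^1,R^1,Q^1,E^1,\ \dots,\ V^T,P^T,R^T,Q^T,E^T,\ V^{T+1}.$$

Here $V^t,P^t,R^t,Q^t,E^t$ are copies of $V$, $V\times E$, $[R]$, $[R]\times[q]^r$ and $E$, respectively. A *rule* $U\Rightarrow S$ has $U$ in one layer and $S$ in the next. We use the rule $\{o\}\Rightarrow V^1$ and, in every round, the following rules:

1. $\{v\}\Rightarrow\{v\}\times S$, for $v\in V^t$ and $S\in\mathcal S$.
2. $\{\pi\}\Rightarrow\{\rho\}$, for $\pi\in P^t$ and $\rho\in\Gamma(\pi)$.
3. $\{\rho\}\Rightarrow\{\rho\}\times[q]^r$, for $\rho\in R^t$.
4. $\{(\rho,\sigma)\in Q^t:\sigma_i=\alpha,\ \sigma_j=\beta\}\Rightarrow E_\rho(i,j,\alpha,\beta)$, for all $\rho$, $i<j$ and $\alpha,\beta\in[q]$. The right side consists of the edges $vv'$ with $v\in V_i$, $v'\in V_j$, $\eta_\rho(v)=\alpha$ and $\eta_\rho(v')=\beta$.
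5. $\{e\in E^t:v\in e\}\Rightarrow\{v\}$, for $v\in V^{t+1}$.

There are $O(n^3\log n)=o(m)$ nodes and rules. A set $X$ of nodes is *closed* if $o\in X$ and, for every rule, $X$ meets $S$ whenever it meets $U$.

**Proposition 6.** *If $G$ has an $r$-clique, then there is a closed set of size at most $53r^4T$.*

*Proof.* Let $v_1,\dots,v_r$ be the clique, with $v_i\in V_i$. Take its vertices in each $V^t$, its edges in $E^t$, and all pairs of one of its vertices and one of its edges in $P^t$. In $R^t$ take the at most $26r^4$ seeds of these pairs. For each such seed $\rho$ take $(\rho,(\eta_\rho(v_1),\dots,\eta_\rho(v_r)))$ in $Q^t$. This set is closed and has the stated size. $\square$

The converse is stated for weighted nodes, so that it will also apply to linear combinations. For weights $u_v\ge0$ write $u(Y)=\sum_{v\in Y}u_v$ and $\Phi(Y)=\sum_{v\in Y}\min\{u_v,1\}$.

**Proposition 7.** *Assume that $G$ has no $r$-clique and that (5) and (6) hold. Let at most $s$ weights be nonzero, let $\varepsilon\ge0$, and let $u(U)\le u(S)+\varepsilon$ for every rule. Then for every round $t$,*

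$$\Phi(V^{t+1})\ge13\,\Phi(P^t)-n^5\varepsilon .$$

*Proof.* We bound $\Phi(R^t)$ from both sides. By rule 2, $u_\rho\ge u_\pi-\varepsilon$ whenever $\rho\in\Gamma(\pi)$. Apply (5) to $\{\pi\in P^t:u_\pi>\tau\}$ and integrate over $\tau\in(0,1)$. This gives

$$\Phi(R^t)\ge26r\,\Phi(P^t)-R\varepsilon.\tag{7}$$

Next order $V^{t+1}$ by nonincreasing weight, and fix a seed $\rho$. Call a vertex *repeated* if an earlier vertex has the same value under $\eta_\rho$. Call $(i,j,\alpha,\beta)$ *bad* if every edge of $E_\rho(i,j,\alpha,\beta)$ has a repeated endpoint.

For every $\sigma\in[q]^r$, some $(i,j,\sigma_i,\sigma_j)$ is bad. Otherwise the earliest vertices with values $\sigma_1,\dots,\sigma_r$ would lie in $V_1,\dots,V_r$ and be pairwise adjacent.

Now apply rule 3, then rule 4 for each bad tuple, and then rule 5 for each repeated vertex. The sets $E_\rho(i,j,\alpha,\beta)$ are disjoint and no rule is used twice, so

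$$u_\rho\le\sum_{v\text{ repeated for }\rho}u_v+m\varepsilon .$$

This remains true when every weight is truncated at $1$.

The set $Y_\tau=\{v\in V^{t+1}:u_v>\tau\}$ is an initial segment of the order. So it contains exactly $|Y_\tau|-|\eta_\rho(Y_\tau)|$ vertices that are repeated for $\rho$. Summing over $\rho$ and using (6),

$$\Phi(R^t)\le\int_0^1 2r|Y_\tau|\,d\tau+Rm\varepsilon=2r\,\Phi(V^{t+1})+Rm\varepsilon .$$

Combine this with (7) and $R\le n$. $\square$

**The examples.** Let $J\ge2$ with $J=O(\log n)$. The variables are the nodes, a variable $z$, and variables $f_1,\dots,f_{J-1}$. We also write $f_J=o$. Give $f_i$ the *sign* $(-1)^{i+1}$, and let the signs of the layers continue to alternate from that of $o$.

Let $x(Y,y)$ be the instance whose true variables are those of $Y$, together with $z$ if $y=+1$. The examples are the following, repeated so that there are exactly $m$ of them. Each has label $y$.

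- (E1) $x(\emptyset,y)$, for $y=\pm1$.
- (E2) $x(\{v\},y)$, for each variable $v\ne z$, where $y$ is the sign of $v$.
- (E3) $x(U\cup S,y)$, for each rule, where $y$ is the sign of the layer of $S$.
- (E4) $x(\{f_i\}\cup\{f_{i-1},f_{i-3},\dots\},-y)$, for each $i\le J$, where $y$ is the sign of $f_i$.

**Proposition 8.** *If $G$ has an $r$-clique, then a list of length at most $53r^4T+J$ is consistent with the examples. If $G$ has no $r$-clique and (5) and (6) hold, then:*

*(a) for $J=2$ and constant $T$, every consistent list is longer than $(\ln m)^{T/2}$;*

*(b) for $J=3\lceil10\log_2n\rceil+2$ and $T=\lceil\ln n\rceil$, every consistent linear threshold function has more than $s$ variables.*

*Proof.* Given a clique, list the closed set of Proposition 6 from the last layer back to $o$, followed by $f_{J-1},\dots,f_1$. Label each variable by its sign, and end with $z\to+1$ and default $-1$. This is clearly consistent with (E1), (E2) and (E4). By closedness, an example (E3) is either decided by a node of $S$ or reaches the item for $z$. It gets the right label in both cases.

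(a) Take a consistent list. We may assume that its length is at most $s$, since $s>(\ln m)^{T/2}$ for large $n$. Its *prefix* is the part before the first item that is true on an example (E1). The prefix contains only unnegated variables other than $z$. Let $X$ be the set of these variables. The item after the prefix must separate the two examples (E1), so it is $z\to+1$ or $\neg z\to-1$.

By (E2), the first item for each $v\in X$ is labeled by the sign of $v$. If $X$ meets $U$, then the example of the rule $U\Rightarrow S$ is decided within the prefix. The deciding variable has the sign of $S$, so $X$ meets $S$.

We next show that $o\in X$. The examples (E4) are a positive one with true variables $\{f_1\}$ and a negative one with true variables $\{o,f_1,z\}$. If the item after the prefix is $z\to+1$, then the negative one is decided within the prefix. If it is $\neg z\to-1$, then the positive one forces $f_1\in X$, and again the negative one is decided within the prefix. Since $f_1$ has sign $+1$, the deciding variable is $o$.

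So the nodes in $X$ form a closed set. Give those in the $i$-th layer weight $m^i$, and all other nodes weight $0$. Proposition 7 applies with $\varepsilon=0$, and $\Phi$ counts the nodes of $X$. By rule 1 and the property of $\mathcal S$, we have $\Phi(P^t)\ge L\,\Phi(V^t)$. Also $\Phi(V^1)\ge1$. Hence $|X|\ge(13L)^T>(\ln m)^{T/2}$.

(b) Suppose that

$$H(x)=\theta+\mu z+\sum_{v\ne z}\operatorname{sign}(v)\,w_vx_v$$

is consistent and has at most $s$ variables. By (E1), the numbers $b_+=\theta+\mu$ and $b_-=-\theta$ are positive. Their sum is $\mu$. By (E4), if $f_i$ has sign $y$, then

$$w_{f_i}>b_{-y}+w_{f_{i-1}}+w_{f_{i-3}}+\cdots .$$

So these weights are positive and increasing, with $w_{f_2}>\mu$ and $w_{f_i}>2w_{f_{i-3}}$. This gives $w_o>n^{10}\mu$. Scale $H$ so that $w_o=1$.

By (E2), $w_v>-\mu$ for every node. By (E3), $w(U)<w(S)+\mu$ for every rule. So the weights $u_v=\max\{w_v,0\}$ satisfy

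$$u(U)\le u(S)+(|U|+1)\mu\le u(S)+n^{-6}.$$

The rule for $o$ gives $\Phi(V^1)\ge\frac12$, and rule 1 gives $\Phi(P^t)\ge\Phi(V^t)-n^{-5}$. By Proposition 7 and induction,

$$\Phi(V^{t+1})\ge13\,\Phi(V^t)-1\ge11\,\Phi(V^t).$$

Thus $s\ge\Phi(V^{T+1})\ge11^T/2>n$, a contradiction. $\square$

**Theorem 9.** *Under the Assumption, for every randomized polynomial time algorithm $\mathcal A$ there is a $\delta>0$ with the following properties.*

*(a) For every $k\ge1/\delta$ there are sets of $m$ examples, with $m$ arbitrarily large, that are consistent with a list of length at most $k$ and on which, with probability at least $\frac12$, $\mathcal A$ fails to output a consistent list of length at most $(\ln m)^{\delta k}$.*

*(b) There are sets of $m$ examples, with $m$ arbitrarily large, that are consistent with a list of length at most $\delta^{-1}\ln m$ and on which, with probability at least $\frac12$, $\mathcal A$ fails to output a consistent linear threshold function with at most $m^\delta$ variables.*

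*Proof.* Building the examples, running $\mathcal A$ and checking its output takes time $O(n^c)$, where $c\ge2$ does not depend on $r$. By the Assumption there is an $r\ge3$ for which $r$-cliques cannot be detected in this time. Let $\delta=1/(216r^4)$.

For (a), take $J=2$ and $T=\lfloor k/(54r^4)\rfloor$. Then $53r^4T+2\le k$ and $T/2\ge\delta k$. For (b), take $J$ and $T$ from Proposition 8(b). Then $53r^4T+J\le\delta^{-1}\ln m$ and $s\ge m^{1/(68r)}\ge m^\delta$.

Suppose that the claim in question is false. Accept $G$ when $\mathcal A$ outputs a consistent hypothesis of the stated kind and size. For all large $n$, a graph with an $r$-clique is accepted with probability above $\frac12$. By Propositions 5 and 8, a graph without one is accepted with probability $o(1)$. Two independent runs then detect $r$-cliques with bounded error, contrary to the choice of $r$. $\square$

Part (a) applies to InfoBoost and to the SemiBoost algorithm of [HW03] when they are restricted to one-sided hypotheses, under any efficient rule for choosing them, because their output is then a decision list. Two-sided hypotheses are therefore essential for Corollary 4, even though a one-sided hypothesis is available at every iteration.

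Part (b) shows that the bound $O(\varphi^k\log m)$ cannot be replaced by $2^{o(k)}m^{o(1)}$. This holds for any efficient update, including totally corrective ones, and for any efficient pruning of the final linear combination.

**Conclusion:** The quadratic advantage of InfoBoost over AdaBoost holds for every decision list. On the same class InfoBoost overtakes covering: for fixed $k$ it uses $O(\log m)$ literals, while under the Assumption efficient covering needs $(\log m)^{\Theta(k)}$. We leave open whether the constant $\delta$ in Theorem 9(a) can be made independent of the algorithm for large $k$.
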